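\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsfonts,amsmath,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rt}{\tilde R}
\newcommand{\sbar}{\bar s}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Confident Policy Evaluation after Node Dropout in Linear Gaussian Networks from Fewer Samples than Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how long a multi-agent system must be observed before the loss of some of its agents can be evaluated with confidence. We consider stable linear Gaussian factored Markov decision processes with $N$ agents, well-conditioned noise, unknown dense coupling, stabilizing linear policies, and a normalized quadratic cost. Agents drop out in steady state and are marginalized. The only data are one pre-dropout trajectory with no probing input. For fixed small accuracy $\epsilon$ and large $N$, we prove that the trajectory length that is necessary and sufficient in the worst case is $N^{1-\Theta(1/\log(1/\epsilon))}$. The answer is exact when the closed loop is a contraction, the noise has unit variance, and the dropout, the cost and a small policy change involve a fixed number of agents. In that case the minimax error with $N^\beta$ samples converges to a step function of $\beta$, away from the only possible jump points $1/2,2/3,3/4,\dots$. The rate $N^{1-\Theta(1/\log(1/\epsilon))}$ also governs entrywise identification of the coupling, whereas finding a near-optimal policy needs $\Omega(N)$ samples.
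\end{abstract}

\section{Introduction}

Before a control policy is deployed, its operator would like to know its value with high confidence \cite{thomas}. In a system of many agents the data needed for such a guarantee can grow quickly with the population. Factored Markov decision processes (MDPs) offer some structure against this growth, since the agents move independently once the current state and action are given \cite{guestrin}.

Fiscko, Kar and Sinopoli \cite{fks1,fks2} posed the evaluation problem for \emph{node dropout}. An agent leaves, its substate is marginalized out of the transitions, and a policy for the remaining agents must be evaluated from data recorded before the loss. Their aim is to do so without identifying the model. This raises a basic question: can the effect of a dropout be predicted from fewer data than it takes to learn the system, and if so, from how few?

We study this question for linear Gaussian agents, whose substates are real numbers in place of the finite substates of \cite{fks1}. Least squares identification, and the control guarantees built on it, need a trajectory longer than the number $N$ of agents \cite{simchowitz,dean}. Shorter trajectories are known to suffice if the coupling is sparse \cite{bento,basu}, and single entries can be recovered if it is symmetric \cite{chen}. We are not aware of a guarantee for general dense coupling when the trajectory is passive and much shorter than $N$.

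The closest results concern independent samples. Kong and Valiant \cite{kv} estimate the explained variance of a dense regression in dimension $N$ from roughly $N^{1-c/\log(1/\epsilon)}$ samples, and \cite{kvb} applies their method to contextual bandits. They replace an inverse covariance by a polynomial whose terms have unbiased estimates, as is also done with higher order influence functions \cite{robins}. Our estimator adapts this idea. Verzelen and Gassiat \cite{vg} rule out consistent estimation in dense regression with unknown covariance when the dimension is polynomially larger than the sample size. Zeng et al.\ \cite{zeng} prove lower bounds for treatment effects with many discrete covariates. Such hard instances choose the law of the covariates freely. A factored MDP does not allow this: its covariance is fixed by its dynamics, and every source of correlation is itself an observed agent.

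This paper determines the trajectory length for stable linear Gaussian networks observed without probing.
\begin{itemize}
\item Any dropout set and stabilizing linear policy of bounded gain can be evaluated to accuracy $\epsilon$ from about $N^{1-c/\log(1/\epsilon)}$ samples (Theorem~\ref{upper}).
\item For contractive networks with unit noise and the local queries of Definition~\ref{query}, the limiting minimax error with $N^\beta$ samples is identified exactly. It is constant for $\frac{k-1}{k}<\beta<\frac{k}{k+1}$ (Theorem~\ref{stair}).
\item The exponent of Theorem~\ref{upper} is optimal up to the constant $c$, even when one agent leaves and the policy does not change (Theorem~\ref{rate}).
\end{itemize}
The lower bounds use the classical duality between moment matching and polynomial approximation \cite{lns,pw}, together with two new ingredients. One compares the laws of two small networks hidden in a large population. The other constructs a network in which one agent drives another although all short chains of covariances between them vanish. An infinite sequence of thresholds has appeared before in a different problem, the asymptotics of Wishart matrices \cite{cw}.

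Section~\ref{setup} gives the model, Section~\ref{method} builds the estimator, and Section~\ref{analysis} proves the bounds. Section~\ref{example} works through the first threshold on four agents.

\section{Problem Setup}\label{setup}

\subsection{Preliminaries}
Each of $N$ agents has a real substate and receives a real action. The state evolves as
\begin{equation}
s_{t+1}=A^{\circ}s_t+\bm\alpha_t+w_t,\qquad w_t\sim\mathcal N(0,W),
\end{equation}
where the $w_t$ are independent and $W$ is diagonal. The kernel therefore factors across agents, and each agent responds only to its own action. Before dropout the controller uses a known policy $\bm\alpha_t=K_\pi s_t$. We write $A=A^\circ+K_\pi$ for the closed loop. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\begin{assumption}\label{stable}
The matrices $A$ and $W$ are unknown. For known $\rho\in(0,1)$ and $\kappa\ge1$, they satisfy $\|A^t\|\le\kappa\rho^t$ for all $t\ge0$ and $I\preceq W\preceq\kappa I$.
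\end{assumption}

No sparsity, rank or symmetry condition is imposed. The stationary law is $\mathcal N(0,\Sigma)$, where $\Sigma=A\Sigma A^\top+W$ and $I\preceq\Sigma\preceq\sigma I$ with $\sigma=\kappa^3/(1-\rho^2)$. The lag covariances $R_h=\E[s_{t+h}s_t^\top]$ obey, for $h\ge0$,
\begin{equation}\label{lags}
R_h=A^h\Sigma,\quad R_{-h}=R_h^\top,\quad \|R_h\|\le\kappa\sigma\rho^{h}.
\end{equation}
The discount factor is $\gamma\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\rho,\kappa,\gamma)$ and may change from line to line.

\subsection{Dropout}
A set of agents leaves at time $0$. Let $\Pi$ be the coordinate projection onto the survivors, whose state is $\sbar_t$ and whose candidate policy is $\bm\alpha_t=K_\phi\sbar_t$.

\begin{assumption}\label{marg}
Dropout occurs in steady state, so $\sbar_0=\Pi s_0$ with $s_0\sim\mathcal N(0,\Sigma)$. At each step the lost substates are replaced by an independent draw $z_t\sim\mathcal N(0,Z)$ from their stationary marginal, where $Z=(I-\Pi)\Sigma(I-\Pi)$.
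\end{assumption}

All survivors see the same draw, which is the joint form of the marginalization in \cite{fks1}. Put $x_t=\sbar_t+z_t$, $K=K_\phi\Pi-K_\pi$ and $G=\Pi(A+K)$. Then $\sbar_{t+1}=Gx_t+\Pi w_t$.

A sum of quadratic costs on the survivors' substates and actions has the form $x_t^\top Qx_t$ for a known $Q\succeq0$. We normalize $\tr Q\le1$, which covers both the cost of one agent and the average cost per agent. The post-dropout value is
\begin{equation}\label{value}
U=\sum_{t\ge0}\gamma^t\tr(QP_t),
\end{equation}
where the covariance of $x_t$ is
\begin{equation}\label{cov}
\begin{split}
P_t={}&G^t(\Pi\Sigma\Pi+Z)(G^t)^\top\\
&+\sum_{j<t}G^j(\Pi W\Pi+Z)(G^j)^\top .
\end{split}
\end{equation}

\begin{definition}\label{query}
A \emph{query} is a triple $(\Pi,K,Q)$.
\begin{itemize}
\item It is \emph{admissible} if $\|K\|\le\kappa$ and $\|G^t\|\le\kappa$ for all $t$.
\item It is \emph{local} if $\|K\|\le1-\rho$ and the matrices $I-\Pi$, $K$, $Q$ vanish outside their leading $p\times p$ blocks, which stay fixed as $N$ grows. The first $p$ agents are then called \emph{ports}.
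\item The \emph{basic query} is the local query with $p=2$ in which agent $2$ leaves, $K=0$ and $Q=e_1e_1^\top$.
\end{itemize}
\end{definition}

\subsection{Dataset}
\begin{assumption}\label{data}
The controller observes one stationary trajectory $s_1,\dots,s_T$ of the pre-dropout system.
\end{assumption}

The system is thus left in normal operation. Recorded probing inputs would reveal impulse responses directly, and our lower bounds do not apply to them.

\section{Method}\label{method}

\subsection{Limitations of Direct Approaches}
Lemma~1 of \cite{fks1} expresses the post-dropout value as an average of the pre-dropout value over the lost substate. That average resamples the substate once, whereas the marginalized kernel resamples it at every step. The two differ in the present model. For example, take the basic query with $W=I$ and $A=\frac12\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. After one resampling, the two substates are positively correlated for all $t\ge1$. After dropout they are uncorrelated, so the variance of agent $1$ is strictly smaller for all $t\ge2$. We therefore work from \eqref{value}.

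The unknown matrices in \eqref{cov} are determined by $\Sigma$ and $R_1$:
\begin{equation}\label{yw}
G=\Pi(R_1+K\Sigma)\Sigma^{-1},\quad W=\Sigma-R_1\Sigma^{-1}R_1^\top .
\end{equation}
Sample covariances cannot be substituted here, because they are singular when $T<N$. Products of covariances, however, can still be estimated.

\subsection{Covariance Chains}
\begin{definition}
A \emph{chain} of length $j$ is a number
\[
\tr(Q'B_0R_{h_1}B_1\cdots R_{h_j}B_j),
\]
where $Q'$ and the $B_i$ are known, $\|B_i\|\le1$, and the singular values of $Q'$ sum to at most $1$.
\end{definition}

\begin{lemma}\label{poly}
For each $k\ge1$ and each query there is a known linear combination $U_k$ of at most $C^k$ chains such that
\[
|U-U_k|\le Ce^{-ck}
\]
whenever the query is admissible. The chains have length at most $k$ and lags in $\{-1,0,1\}$. The coefficients are bounded by $C^k$ and do not depend on $N$. The same holds with $U$ replaced by any entry of $A$.
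\end{lemma}

\begin{proof}
Let $\lambda_0=\min\{2,\gamma^{-1/2}\}$. Fix an integer $r$ for which $\eta=(1-1/\sigma)^r$ satisfies $\eta\le1/4$ and $\gamma\lambda_0(1+6\kappa^2\eta)^2<1$. Put $D=(I-\Sigma/\sigma)^r$ and
\[
S_\lambda=\Sigma^{-1}(I-D)\sum_{i\ge0}\lambda^iD^i .
\]
Here $\Sigma^{-1}(I-D)$ is a polynomial in $\Sigma$, and $S_1=\Sigma^{-1}$. For complex $|\lambda|\le2$,
\[
\|\Sigma S_\lambda-I\|=\|(\lambda-1)D(I-\lambda D)^{-1}\|\le6\eta .
\]
Replace $\Sigma^{-1}$ by $S_\lambda$ in \eqref{yw} and $\gamma$ by $\gamma\lambda$ in \eqref{value}. This gives a matrix $G_\lambda$ and a function $\Phi(\lambda)$ with $\Phi(1)=U$. Since $\|G_\lambda-G\|\le6\kappa\eta$, expanding the power gives $\|G_\lambda^t\|\le\kappa(1+6\kappa^2\eta)^t$. Thus $\Phi$ is analytic and bounded by $C$ on $|\lambda|<\lambda_0$. By Cauchy's estimate, its Taylor polynomial of order $\ell$ has error at most $C\lambda_0^{-\ell}$ at $\lambda=1$.

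A term of this polynomial comes from a time $t\le\ell$. It contains at most $2t+1$ copies of $S_\lambda$, whose summation indices add up to at most $\ell$. Multiplying out gives at most $C^{\ell+1}$ monomials with coefficients at most $C^{\ell+1}$. Each has at most $C(\ell+1)$ factors, taken from $R_0$, $R_{\pm1}$, $\Pi$, $I-\Pi$, $K/\kappa$ and $K^\top/\kappa$. Take the largest $\ell$ with $C(\ell+1)\le k$, and $U_k=0$ if there is none. For an entry of $A$, truncate $R_1S_\lambda$ in the same way.
\end{proof}

To estimate a chain, each factor $R_h$ is replaced by an average $\hat R_h=\frac1m\sum_t s_{t+h}s_t^\top$ of $m$ consecutive products. A different segment of the trajectory is used for each factor.

\begin{lemma}\label{var}
If the segments are independent, the estimate of a chain of length $j\ge1$ has root mean square error at most
\begin{equation}\label{rmse}
C^j m^{-1/2}(1+N/m)^{(j-1)/2}.
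\end{equation}
Any $\ell$ segments of one trajectory that are $g\ge1$ steps apart are within total variation distance $C\ell\sqrt N\rho^g$ of independent segments.
\end{lemma}

\begin{proof}
For unit vectors $u,v$, the formula for Gaussian fourth moments and \eqref{lags} give $\operatorname{Var}(u^\top\hat R_hv)\le C/m$. Summing over $u$ in an orthonormal basis gives $\E\|\hat R_hv\|^2\le C(1+N/m)$.

By the singular value decomposition we may take $Q'=vu^\top$. Write the error as a telescoping sum whose $i$th term has true factors to the left of $\hat R_{h_i}-R_{h_i}$ and estimated factors to its right. By independence and the two bounds above, this term has second moment at most $C^jm^{-1}(1+N/m)^{j-i}$. Summing the square roots gives \eqref{rmse}.

By the Markov property, the mutual information between the past up to time $t$ and the future from time $t+g$ equals that between $s_t$ and $s_{t+g}$. The conditional covariance of $s_{t+g}$ is at least $I$, so this information is at most $\frac12\tr(A^g\Sigma (A^g)^\top)\le CN\rho^{2g}$. Apply Pinsker's inequality at each gap.
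\end{proof}

One \emph{round} uses $k$ segments to estimate every chain in $U_k$. The estimator $\hat U$ is the median of $\lceil8\log(2/\delta)\rceil$ rounds, where $\delta$ is the allowed failure probability.

\section{Analysis}\label{analysis}
Assumptions~\ref{stable}--\ref{data} are in force throughout.

\subsection{Policy Evaluation}
\begin{theorem}\label{upper}
There are constants $C_1,C_2$, depending only on $(\rho,\kappa,\gamma)$, with the following property. Let $\epsilon,\delta\in(0,1/2)$ and $k=\lceil C_1\log(1/\epsilon)\rceil$. If
\begin{equation}\label{length}
T\ge C_2k\log\tfrac1\delta\,\Big(N^{1-1/k}+\epsilon^{-C_2}+\log\tfrac1\delta\Big),
\end{equation}
then $P(|\hat U-U|>\epsilon)\le\delta$ for each admissible query. The same holds for each entry of $A$. The running time is polynomial in $N$, $T$ and $1/\epsilon$.
\end{theorem}

For fixed $\epsilon$ and $\delta$, the length \eqref{length} is $o(N)$. The observed states then span a vanishing fraction of the $N$ dimensions. By a union bound, one trajectory can screen all $N$ single dropouts against polynomially many admissible policies at an extra logarithmic cost.

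\begin{proof}
Choose $C_1$ so that $k\ge\max\{2,\log(1/\epsilon)\}$ and Lemma~\ref{poly} gives $|U-U_k|\le\epsilon/2$. With independent segments, Lemma~\ref{var} bounds the root mean square error of one round, as an estimate of $U_k$, by
\[
C^k\max\big\{m^{-1/2},\,(N^{k-1}/m^k)^{1/2}\big\}.
\]
This is at most $\epsilon/4$ for $m=\lceil C'(N^{1-1/k}+\epsilon^{-C'})\rceil$ with $C'$ large, because $\epsilon^{-1/k}\le e$. By Chebyshev's inequality, a round is within $\epsilon/2$ of $U_k$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\delta/2$. Gaps of length $C\log(N/(\epsilon\delta))$ make the dependence between segments cost at most another $\delta/2$. The segments and gaps fit within \eqref{length}. Finally, the number $C^k$ of chains is polynomial in $1/\epsilon$.
\end{proof}

\subsection{Hiding a Network in a Large Population}
From here on $\kappa=1$, so $W=I$, and a local query is fixed. A \emph{network} is a square matrix $A$ of any size at least $p$ with $\|A\|\le\rho$. The query is admissible for every network, and its value is written $U(A)$. Let
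\begin{equation}\label{series}
\Rt_h=R_h-\mathbf 1\{h=0\}I=\sum_{\substack{i,j\ge0,\ i+j\ge1\\ i-j=h}}A^i(A^\top)^j .
\end{equation}

\begin{definition}
For $\bm h\in\mathbb Z^j$, the \emph{port moment} $Y_{\bm h}(A)$ of length $j$ is the leading $p\times p$ block of $\Rt_{h_1}\cdots\Rt_{h_j}$. Set
\[
\dist_k(A,A')^2=\sum_{j=1}^k\sum_{\bm h\in\mathbb Z^j}\|Y_{\bm h}(A)-Y_{\bm h}(A')\|_F^2 .
\]
\end{definition}

A \emph{copy} of $A$ is a network obtained by adding a disconnected block and then changing the non-port coordinates orthogonally. Copies have the same value, port moments and leading $p\times p$ block as $A$. Their noise covariance is still $I$, so they remain factored MDPs.

Two networks can also be mixed. Let $O_\tau$ rotate $e_i\oplus0$ toward $0\oplus e_i$ by the angle $\tau$ for each $i\le p$, and put $A(\tau)=O_\tau^\top(A\oplus A')O_\tau$.

\begin{lemma}\label{mix}
The networks $A(0)$ and $A(\pi/2)$ are copies of $A$ and $A'$. The leading block of any product of factors $A(\tau)$ and $A(\tau)^\top$ is the average of the corresponding blocks for $A$ and $A'$, with weights $\cos^2\tau$ and $\sin^2\tau$. The same holds for port moments. Moreover, $|U(A(\tau))-U(A)|\le C|\tau|$.
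\end{lemma}

\begin{proof}
Products of $A\oplus A'$ and its transpose are block diagonal, and $O_\tau$ maps the $i$th port to $\cos\tau\,e_i\oplus\sin\tau\,e_i$. With \eqref{series} this proves all claims but the last. Since $\|G\|\le1$ and $\Sigma$ is Lipschitz in $A$, the matrix \eqref{cov} is $C(t+1)^2$-Lipschitz in $A$ in operator norm. Thus $U$ is $C$-Lipschitz, and $\|A(\tau)-A(0)\|\le2|\tau|$.
\end{proof}

The next lemma is a converse to Lemma~\ref{var}. When $T^{k+1}\ll N^k$, no statistic can separate random copies of two small networks whose port moments agree up to length $k$.

\begin{lemma}\label{hide}
Let the sizes of $A$ and $A'$ add up to $p+d$, with $d\le N^{1/4}$. Let $T\le N$ and let $N$ be large. There are priors on the $N$-agent copies of $A$ and of $A'$ under which the two laws of the trajectory have total variation distance at most
\begin{equation}\label{tv}
C\Big(\sqrt T\dist_k(A,A')+d\sqrt{\tfrac TN}+\sqrt{\tfrac{d\,T^{k+1}}{N^k}}\Big).
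\end{equation}
Here and in the proof, constants may also depend on $k$ and $p$.
\end{lemma}

\begin{proof}
We use one Gaussian fact. Let $\Gamma\succeq I/10$, and let $\mathcal T(\theta)=\langle\mathcal T,\theta^{\otimes r}\rangle$ be a homogeneous polynomial with coefficient tensor $\mathcal T$. If $f$ has Fourier transform $\mathcal T(\theta)e^{-\theta^\top\Gamma\theta/2}$, then
\begin{equation}\label{hermite}
\|f\|_{L^1}\le\sqrt{10^rr!}\,\|\mathcal T\|_F .
\end{equation}
Indeed, $f$ is the $\mathcal N(0,\Gamma)$ density times a Hermite polynomial of degree $r$ in the whitened variable. That polynomial has second moment at most $r!\|(\Gamma^{-1/2})^{\otimes r}\mathcal T\|_F^2$.

\emph{Step 1: the priors.} Let $n=N-p$, and let $\Rt_h$ refer to $A(\tau)$, $0\le\tau\le\pi/2$. For $V\in\R^{n\times d}$ put $\hat V=I_p\oplus V$. Let $\Gamma_\tau(V)$ be the $NT\times NT$ matrix with blocks
\[
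\mathbf 1\{t=t'\}I+\hat V\Rt_{t-t'}\hat V^\top .
\]
If $V^\top V=I$, this is the covariance of a trajectory of $\hat VA(\tau)\hat V^\top$, a copy of $A(\tau)$. The spectral density of any network has eigenvalues between $(1+\rho)^{-2}\ge1/4$ and $(1-\rho)^{-2}$. Hence $\Gamma_\tau(V)\succeq(1-\frac34\|\hat V\|^2)I\succeq I/10$ whenever $\|V^\top V-I\|_F\le1/5$.

Give $V$ independent $\mathcal N(0,1/n)$ entries, collected in a vector $u$. Let $\chi(u)\in[0,1]$ be a fixed smooth function of $\|V^\top V-I\|_F^2$ that equals $1$ below $1/100$ and $0$ above $1/25$. Bernstein's inequality for each entry of $V^\top V$ gives
\begin{equation}\label{tail}
P\big(\|V^\top V-I\|_F\ge\tfrac1{10}\big)\le2d^2e^{-c\sqrt N}.
\end{equation}
Let $f_\tau$ be the expectation over $V$ of $\chi$ times the $\mathcal N(0,\Gamma_\tau(V))$ density.

The two priors use $\tau=0$ and $\tau=\pi/2$, with the isometry $V_0=V(V^\top V)^{-1/2}$ in place of $V$. On the support of $\chi$,
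\[
\|\Gamma_\tau(V)-\Gamma_\tau(V_0)\|_F\le C\sqrt T\,\|V^\top V-I\|_F .
\]
Apply \eqref{hermite} with $r=2$ along the segment between these two covariances. Since $\E\|V^\top V-I\|_F^2=d(d+1)/n$, the two trajectory laws are within $Cd\sqrt{T/N}$ of $f_0$ and $f_{\pi/2}$ in $L^1$. It remains to bound $\|\dot f_\tau\|_{L^1}$ by \eqref{tv}, where a dot denotes $\partial/\partial\tau$.

\emph{Step 2: integration by parts.} Split each Fourier variable into port and hidden parts, $\theta_t=(\theta_t^P,\theta_t^H)\in\R^p\times\R^n$. Split $\Rt_h$ into port and hidden blocks as well. The Fourier transform of $f_\tau$ is $\E[\chi e^{-q}]$, where
\begin{align*}
q&=\tfrac12\|\theta\|^2+\tfrac12q_0+v^\top u+\tfrac12u^\top Mu,\\
q_0&=\textstyle\sum_{t,t'}(\theta^P_t)^\top\Rt^{PP}_{t-t'}\theta^P_{t'},\\
v&=\textstyle\sum_{t,t'}\theta^H_t\otimes\Rt^{HP}_{t-t'}\theta^P_{t'},\\
M&=\textstyle\sum_{t,t'}\theta^H_t(\theta^H_{t'})^\top\otimes\Rt^{HH}_{t-t'}.
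\end{align*}
The matrix $M$ is symmetric. Define
\[
J=\sum_{j=0}^{k-1}\frac{(-M)^j}{n^{j+1}},\qquad \Lambda=\Big(\!-\frac Mn\Big)^k,
\]
so that $J(nI+M)=I-\Lambda$. Let $y=\dot v+\frac12\dot M(u-Jv)$ and $\xi=Jy$. The divergence in $u$ of $\chi\,\xi\,e^{-q-n\|u\|^2/2}$ integrates to zero. Therefore the transform of $\dot f_\tau$ is
\begin{equation}\label{ibp}
-\E[\chi\,\dot q\,e^{-q}]=-\E[\chi\,\Xi\,e^{-q}]-\E[\xi^\top\nabla\chi\,e^{-q}],
\end{equation}
where $\Xi=\dot q+\operatorname{div}\xi-\xi^\top((nI+M)u+v)$. The last product equals $y^\top(u+Jv)-y^\top\Lambda u$. Multiplying out,
\begin{equation}\label{Xi}
\begin{split}
\Xi={}&\tfrac12\big(\dot q_0-2\dot v^\top Jv+v^\top J\dot MJv\big)\\
&+y^\top\Lambda u+\tfrac12\tr(J\dot M).
\end{split}
\end{equation}

\emph{Step 3: sizes of the terms.} For fixed $u$ in the support of $\chi$, each term is a polynomial in $\theta$, and we apply \eqref{hermite}. The polynomial $\xi^\top\nabla\chi$ has bounded degree and coefficient norm at most $N^C$. It vanishes outside the event in \eqref{tail}, so it contributes at most $C/N$.

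Apart from the trace, \eqref{Xi} is a linear combination of boundedly many polynomials of the form
\begin{equation}\label{open}
\frac1{n^j}\sum_{t_0,t_0',\dots,t_j,t_j'}\theta_{t_0}^\top X_{\bm h}\theta_{t_j'}\prod_{i=1}^j\langle\theta^H_{t_{i-1}'},\theta^H_{t_i}\rangle ,
\end{equation}
where $h_i=t_i-t_i'$. The matrix $X_{\bm h}$ is a product of blocks of $\Rt_{h_0},\dots,\Rt_{h_j}$, one of them differentiated, with a factor $V$ or $V^\top$ at each end where $u$ appears. Each inner product contributes a factor $n$ to the squared norm of the coefficient tensor. That squared norm is therefore at most
\begin{equation}\label{hs}
\frac{T^{j+1}}{n^j}\sum_{\bm h}\|X_{\bm h}\|_F^2 .
\end{equation}
Both $\Rt_h$ and its derivative have operator norm at most $C\rho^{|h|}$, so the sum is at most $Cd$. Hence the terms with $j\ge k$, which include all of $y^\top\Lambda u$, are covered by the third term of \eqref{tv}.

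For $j<k$, the terms of order $n^{-j}$ in the bracket of \eqref{Xi} add up to the derivative of $(-n)^{-j}v^\top M^{j-1}v$, or of $q_0$ if $j=0$. Their total has the form \eqref{open}, with $X_{\bm h}$ the derivative of the leading block of
\[
\Rt_{h_0}(I-\Pi_P)\Rt_{h_1}\cdots(I-\Pi_P)\Rt_{h_j},
\]
where $\Pi_P$ projects onto the ports. This block is a signed sum of $2^j$ products of port moments of length at most $k$. By Lemma~\ref{mix}, each such moment has derivative $\sin(2\tau)$ times its difference between $A'$ and $A$. The sum in \eqref{hs} is then at most $C\dist_k(A,A')^2$, which gives the first term of \eqref{tv}.

Finally, $\tr(J\dot M)$ is a signed sum of the terms $n^{-j}\tr(M^{j-1}\dot M)$ for $1\le j\le k$. Each has $j$ inner products, $j$ lags and the trace of a $d\times d$ matrix. Its squared coefficient norm is at most $Cd^2(T/n)^j$, which gives the second term of \eqref{tv}.
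\end{proof}

\subsection{The Exact Limit of the Error}
Define the minimax error and the required length by
\begin{gather*}
\mathcal E(N,T)=\inf_{\hat U}\ \sup_{A\in\R^{N\times N},\,\|A\|\le\rho}\E|\hat U-U(A)|,\\
T^*(N,\epsilon)=\min\{T\ge1:\mathcal E(N,T)\le\epsilon\}.
\end{gather*}

\begin{definition}
Let $\Delta_{k,L}$ be the supremum of $\frac12|U(A)-U(A')|$ over networks of any sizes whose port moments agree for all lengths at most $k$ and all lags in $[-L,L]$. Let $\Delta_k=\inf_L\Delta_{k,L}$.
\end{definition}

\begin{theorem}\label{stair}
Let $\kappa=1$ and fix a local query. For every integer $k\ge1$ and every $\beta\in(\frac{k-1}k,\frac k{k+1})$,
\[
\lim_{N\to\infty}\mathcal E(N,\lceil N^\beta\rceil)=\Delta_k .
\]
Moreover, $\Delta_k\le Ce^{-ck}$. Consequently, if $\epsilon>0$ is not one of the numbers $\Delta_j$ and $k$ is the least index with $\Delta_k<\epsilon$, then
\[
T^*(N,\epsilon)=N^{1-1/k+o(1)}.
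\]
\end{theorem}

Theorem~\ref{stair} says that data buy accuracy in steps. Lengthening a trajectory from $N^{0.51}$ to $N^{0.66}$ leaves the limiting worst-case error unchanged. The error can fall only when chains of the next length become estimable.

\begin{proof}
\emph{Upper bound.} Fix $L$, and let $Y(A)$ be the finite vector of port moments that defines $\Delta_{k,L}$. By Lemma~\ref{mix}, the set of these vectors is convex. Its set of differences is convex and symmetric, so it contains a ball of some radius $r>0$ about $0$ in its linear span.

Suppose $\|Y(A)-Y(A')\|\le\eta$. Choose networks $B,B'$ with
\[
Y(B')-Y(B)=\tfrac r\eta\,(Y(A)-Y(A')).
\]
Mix $A$ with $B$, and $A'$ with $B'$, using $\sin^2\tau=\eta/(r+\eta)$. The two mixtures have equal moment vectors. By Lemma~\ref{mix},
\[
|U(A)-U(A')|\le2\Delta_{k,L}+C\sqrt{\eta/r}.
\]

Apply Lemma~\ref{var} with $m=\lfloor T/(2k)\rfloor$ and gaps $\lceil\log^2N\rceil$. Since $\beta>(k-1)/k$, it gives an estimate $\hat Y$ with $P(\|\hat Y-Y(A)\|>\eta/2)\to0$ uniformly in $A$. Output the midpoint of the range of $U$ over all networks whose moment vector is within $\eta/2$ of $\hat Y$, or $0$ if there is none. As $U$ is bounded, the error is at most $\Delta_{k,L}+C\sqrt{\eta/r}+o(1)$. Let $\eta\to0$ and then $L\to\infty$.

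\emph{Lower bound.} Constants in this part may depend on $k$ and $p$. Let $L$ be the least integer with $\rho^L\le N^{-2}$. Choose $A,A'$ with matching moments, as in the definition of $\Delta_{k,L}$, such that $|U(A)-U(A')|\ge2\Delta_k-1/N$.

These networks may be too large for Lemma~\ref{hide}. Compress $A$ to the span of the vectors
\[
A^{i_1}(A^\top)^{j_1}\cdots A^{i_k}(A^\top)^{j_k}e_l,\qquad l\le p,
\]
with all exponents in $[0,2L]$, and treat $A'$ likewise. The span contains the ports and has dimension at most $p(2L+1)^{2k}$. Compression does not increase the norm. It preserves each listed vector, because the list is closed under deleting the leftmost factor.

By \eqref{series}, each port moment of length at most $k$ therefore changes by at most $C\rho^{2L}$. The moments with some lag outside $[-L,L]$ have total squared norm at most $C\rho^{2L}$. So the compressed networks have $\dist_k\le C/N$.

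Their values change by $o(1)$. Indeed, for fixed $t$, expanding \eqref{cov} shows that $\tr(QP_t)$ is a fixed polynomial in the leading blocks of $A^i(A^\top)^j$ and $A^i\Sigma(A^\top)^j$ with $i,j\le t$. These blocks are bounded and change by $o(1)$, while $\|P_t\|\le C(t+1)$ controls the tail of \eqref{value}.

Now $d$ is polylogarithmic in $N$ and $\beta<k/(k+1)$, so \eqref{tv} tends to $0$. The value is constant under each of the two priors. By the triangle inequality, any estimator has average error at least half the gap between the two values, times one minus the total variation distance. Hence $\mathcal E\ge\Delta_k-o(1)$.

\emph{Consequences.} For a local query, each known factor in Lemma~\ref{poly} is a multiple of $I$ plus a matrix supported on the ports, and $Q$ is supported on the ports. Thus $U_k$ is a function of the port moments of length at most $k$ with lags in $\{-1,0,1\}$. This gives $\Delta_k\le Ce^{-ck}$. The formula for $T^*$ follows because $\mathcal E$ is nonincreasing in $T$.
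\end{proof}

\subsection{Optimality of the Exponent}
It remains to show that the steps never reach zero. This is not automatic. If $A$ is symmetric, then $R_h=A^h(I-A^2)^{-1}$ for $h\ge0$ and so $A=R_1-R_3$ \cite{chen}. Chains of length one then recover each entry exactly. The next lemma rules out any such identity for general $A$, whatever lags and coefficients it uses.

\begin{lemma}\label{invisible}
Let $p=2$, $k\ge1$ and $\epsilon_k=\frac18(\rho/120)^{4k}$. There is a network with $A_{12}\ge\epsilon_k$ such that $(A^j)_{12}=0$ for all $j\ge2$ and every port moment of length at most $k$ is diagonal.
\end{lemma}

\begin{proof}
Let $\omega$ be a word of length $1\le\ell\le4k$ in the letters $\la,\lb$. A \emph{path network} for $\omega$ has agents $0,\dots,\ell$, where agent $0$ is port $1$ and agent $\ell$ is port $2$. Edge $e\in\{1,\dots,\ell\}$ has a weight $\lambda_e\in[-\rho/2,\rho/2]$. The weight is placed at position $(e-1,e)$ if $\omega_e=\la$, and at position $(e,e-1)$ if $\omega_e=\lb$. Then $\|A\|\le\rho$ and $A^{4k+1}=0$, so only finitely many powers and lags matter. The subscript $12$ always refers to the ports.

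For real coefficients $c(\bm h)$ and $c_j$, with $\bm h$ of length between $1$ and $k$, put
\[
\Psi(A)=\sum_{\bm h}c(\bm h)\Rt_{h_1}\Rt_{h_2}\cdots+\sum_{j\ge2}c_jA^j-A .
\]
Let $\epsilon$ be the maximum of $|\Psi(A)_{12}|$ over all path networks. We show that $\epsilon\ge\epsilon_k$ for every choice of coefficients. Using \eqref{series}, regard $\Psi$ as a formal series in $\la=A$ and $\lb=A^\top$, and let $\psi(\omega)$ be the coefficient of the word $\omega$.

\emph{Step 1: short words have small coefficients.} We claim that for $1\le\ell\le4k$,
\begin{equation}\label{small}
|\psi(\omega)|\le\eta:=\epsilon\,(2/\rho)^{4k}(2e)^{8k}.
\end{equation}
On a path network for $\omega$, the entry $\Psi_{12}$ is a sum over walks from $0$ to $\ell$. A walk can reverse direction only when the letter changes. Every word in $\Psi$ has at most $2k$ runs of equal letters, so every walk consists of at most $2k$ monotone segments. Every walk crosses each edge at least once. Only the straight walk crosses each edge exactly once, and it contributes $\psi(\omega)\prod_e\lambda_e$.

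Say that edge $e$ has level $i$ if $2^i$ is the largest power of $2$ dividing $e$. There are $\ell_i\le4k2^{-i}$ such edges. Give them all the weight $\rho\mu_i/2$, with $\mu_i\in[-1,1]$. Going from the highest level to the lowest, extract the coefficient of $\mu_i^{\ell_i}$. This keeps exactly the walks that cross each level-$i$ edge once.

When level $i$ is reached, each remaining walk makes at most $\ell/2\le2k$ crossings of higher edges. Within a monotone segment, any two crossings of level $i$ are separated by a higher crossing. The degree in $\mu_i$ is therefore at most $2k+2k=4k$.

By V.~Markov's inequality \cite{rivlin}, if a polynomial of degree at most $4k$ is bounded by $1$ on $[-1,1]$, its coefficient of order $x$ is at most $(4k)^x/x!\le(4ek/x)^x$ in absolute value. The last expression increases on $0<x\le4k$. So all the extractions together multiply the bound $\epsilon$ by at most
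\[
\prod_{i\ge0}(e2^i)^{4k2^{-i}}=(2e)^{8k}.
\]
What remains at the end is $(\rho/2)^\ell\psi(\omega)$, which proves \eqref{small}.

\emph{Step 2: they cannot all be small.} A \emph{gap} of a word is a position between two consecutive letters. A \emph{valley} is a gap of type $\lb|\la$. A \emph{cut set} is a set of gaps containing every valley. It divides the word into nonempty pieces $\la^i\lb^j$. Its \emph{weight} is $c(\bm h)$, where $\bm h$ lists the differences $i-j$ of the pieces, and is $0$ if there are more than $k$ pieces.

For a set $F$ of gaps that are not valleys, let $S(\omega,F)$ be the total weight of the cut sets disjoint from $F$. By \eqref{series}, $S(\omega,\emptyset)=\psi(\omega)$ if $\omega$ contains $\lb$. Also, $S(\omega,F)=0$ if $\omega$ has $k$ valleys.

Given $f\in F$, form a word $\omega'$ by inserting letters at $f$:
\begin{gather*}
\la|\la\ \mapsto\ \la(\la\lb)|\la,\qquad \lb|\lb\ \mapsto\ \lb|(\la\lb)\lb,\\
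\la|\lb\ \mapsto\ \la(\la\lb)|(\la\lb)\lb .
\end{gather*}
The gap $f$ is replaced by one valley, marked by the bar, and by at most four other gaps. Let $F'$ consist of $F\setminus\{f\}$ and these other gaps. The cut sets of $\omega$ that contain $f$ and avoid $F\setminus\{f\}$ correspond bijectively to the cut sets of $\omega'$ that avoid $F'$. Weights are preserved, since each inserted $\la\lb$ lies within one piece. Hence
\begin{equation}\label{rec}
S(\omega,F)=S(\omega,F\setminus\{f\})-S(\omega',F').
\end{equation}

Start from $\omega=\la\la\lb$ with both gaps in $F$, for which $S=c(1)$. Apply \eqref{rec} until $F$ is empty or the number $\nu$ of valleys reaches $k$. The quantity $|F|+4(k-\nu)$ starts at $4k+2$ and falls by at least one along either branch. So there are at most $2^{4k+2}$ final terms. Each is either $0$ or $\pm\psi(\omega)$ for a word of length at most $3+4(k-1)$. By \eqref{small}, $|c(1)|\le2^{4k+2}\eta$.

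On the other hand, $|c(1)-1|=|\psi(\la)|\le\eta$. Thus $\eta\ge2^{-4k-3}$, and $16e^2<120$ gives $\epsilon\ge\epsilon_k$.

\emph{Step 3: duality.} Let $\zeta(A)$ list the $12$ entries of the port moments of length at most $k$ and of the powers $A^j$, $j\ge2$. Only finitely many coordinates are nonzero on path networks. The pairs $(\zeta(A),A_{12})$ from path networks form a compact set. The set is symmetric, since negating $\lambda_\ell$ negates every $12$ entry. Let $\mathcal C$ be its convex hull. The minimax theorem and Step 2 give
\[
\max_{(\zeta,g)\in\mathcal C}\inf_c\,\big(g-\langle c,\zeta\rangle\big)=\inf_c\max_{(\zeta,g)\in\mathcal C}\big(g-\langle c,\zeta\rangle\big)\ge\epsilon_k .
\]
So $\mathcal C$ contains a point $(0,g)$ with $g\ge\epsilon_k$. By repeated use of Lemma~\ref{mix}, a network realizes this point. The $21$ entries of its port moments vanish too, because $\Rt_h^\top=\Rt_{-h}$.
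\end{proof}

\begin{theorem}\label{rate}
Let $\kappa=1$. For the basic query and every $k\ge1$,
\[
\frac{\gamma}{64}\Big(\frac{\rho}{120}\Big)^{8k}\le\Delta_k\le Ce^{-ck}.
\]
Hence, for each sufficiently small $\epsilon>0$ and all $N$ large enough in terms of $\epsilon$, $\rho$ and $\gamma$,
\begin{equation}\label{final}
N^{1-C/\log(1/\epsilon)}\le T^*(N,\epsilon)\le N^{1-c/\log(1/\epsilon)}.
\end{equation}
The bounds \eqref{final} also hold for the length needed to achieve $\E\max_{i,j}|\hat A_{ij}-A_{ij}|\le\epsilon$ on all $N$-agent networks.
\end{theorem}

The class with $\kappa=1$ is contained in every class with larger $\kappa$. The exponent in Theorem~\ref{upper} is therefore optimal up to the constant $C_1$, and no fixed exponent below one serves all accuracies. The difficulty comes entirely from the dropout. In the basic query the policy is unchanged, and the pre-dropout value $\Sigma_{11}/(1-\gamma)$ can be estimated from $O(\epsilon^{-2})$ samples.

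\begin{proof}
Let $A$ be the network of Lemma~\ref{invisible}. Let $\bar A$ be the equal mixture of $A$ and the network obtained from it by negating coordinate $2$. By Lemma~\ref{mix}, $\dist_k(A,\bar A)=0$ and $(\bar A^j)_{12}=0$ for all $j\ge1$.

Run the pre- and post-dropout systems for $A$ with the same initial state and noise. Resampling agent $2$ adds an input $\iota_te_2$ at each step, so
\begin{gather*}
x_t=s_t+\sum_{j=0}^t A^je_2\,\iota_{t-j},\\
\iota_t=z_{t,2}-s_{t,2}-\sum_{j=1}^t(A^j)_{22}\,\iota_{t-j}.
\end{gather*}
By Lemma~\ref{invisible}, $x_{t,1}=s_{t,1}+A_{12}\iota_{t-1}$ for $t\ge1$. The inputs are linear in the draws $z$ and the substates of agent $2$. They are uncorrelated with the substates of agent $1$, because the port moments of length one are diagonal. Since $\E\iota_0^2=2\Sigma_{22}\ge2$,
\[
U(A)\ge\frac{\Sigma_{11}}{1-\gamma}+2\gamma\epsilon_k^2 .
\]
The same computation gives $U(\bar A)=\Sigma_{11}/(1-\gamma)$, with the same $\Sigma_{11}$. Thus $\Delta_k\ge\gamma\epsilon_k^2$, and Theorem~\ref{stair} yields \eqref{final}.

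For identification, apply Lemma~\ref{hide} to $A$ and $\bar A$. Their $12$ entries differ by at least $\epsilon_k$, so the error is at least $\epsilon_k/2-o(1)$ whenever $T=o(N^{k/(k+1)})$. Take the largest $k$ with $\epsilon_k>2\epsilon$. For the upper bound, apply Theorem~\ref{upper} to each entry with accuracy $\epsilon/2$ and $\delta=\epsilon/(4N^2)$, and clip the estimates to $[-1,1]$.
\end{proof}

\subsection{Policy Search}
Theorem~\ref{upper} allows a controller to choose among polynomially many candidates. It does not extend to a search over all linear policies.

\begin{proposition}\label{search}
Let $\kappa=1$, $K_\pi=0$ and $Q=e_1e_1^\top$, and let agent $2$ drop out. If $T\le(N-2)/4$, then every rule for choosing a linear post-dropout policy has expected cost at least $\gamma\rho^2/4$ above the optimum on some network.
\end{proposition}

\begin{proof}
We use Assouad's argument. Let $A=\rho e_1a^\top$, where $a_1=a_2=0$ and the other entries are independent uniform signs divided by $\sqrt{N-2}$. The policy $K=-A$ attains the least possible cost, $1$, at each $t\ge1$. Since $P_0\succeq I$, a policy with first row $b^\top$ has excess cost at least $\gamma\|\rho a+b\|^2$.

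Flipping one sign leaves the law of $s_1$ unchanged, and gives relative entropy at most $2T\rho^2/(N-2)\le1/2$ between the trajectory laws. By Pinsker's inequality, each sign is guessed wrongly from $-b$ with probability at least $1/4$. Each wrong sign adds at least $\rho^2/(N-2)$ to $\|\rho a+b\|^2$.
\end{proof}

\section{Example}\label{example}
The first threshold can be seen by exact calculation on four agents with unit noise:
\begin{align*}
s_1'&=\tfrac1{10}s_2-\tfrac12s_3+w_1, & s_2'&=\tfrac12s_4+w_2,\\
s_3'&=\tfrac12s_4+w_3, & s_4'&=w_4 .
\end{align*}
Here subscripts denote agents, and $\|A\|=2^{-1/2}$. Agent $2$ drives agent $1$, but the route through agents $4$ and $3$ cancels their covariance:
\[
(R_1)_{12}=\tfrac1{10}\cdot\tfrac54-\tfrac12\cdot\tfrac14=0 .
\]
All other lags vanish as well, so the two agents are independent in the data. When agent $2$ drops out, the cancellation is lost. The variance of agent $1$ rises by $1/40$ at every $t\ge1$.

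A chain of length two exposes the coupling, since $(R_1-R_2R_{-1})_{12}=1/10$. Now spread agents $3$ and $4$ over random directions in a population of size $N$, as in Lemma~\ref{hide}. If $T\gg\sqrt N$, Lemma~\ref{var} estimates this chain consistently. If $T\ll\sqrt N$, no test can reliably tell the system from one in which losing agent $2$ is harmless.

\section{Conclusion}
In stable linear Gaussian networks, node dropout can be evaluated from a passive trajectory shorter than the number of agents, with no sparsity or symmetry in the coupling. The worst-case length is $N^{1-\Theta(1/\log(1/\epsilon))}$. For contractive networks with unit noise and local queries, the limiting error is a step function of the sampling exponent. These statements concern fixed accuracy and large $N$, and the constants have not been optimized. We have not found the step heights $\Delta_k$ in closed form, nor the error exactly at a threshold. Whether similar steps occur for nonlinear or finite-state agents remains open.

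\begin{thebibliography}{99}
\bibitem{thomas} P. Thomas, G. Theocharous, and M. Ghavamzadeh, ``High-confidence off-policy evaluation,'' in \emph{AAAI}, 2015.
\bibitem{guestrin} C. Guestrin, D. Koller, R. Parr, and S. Venkataraman, ``Efficient solution algorithms for factored MDPs,'' \emph{J. Artif. Intell. Res.}, vol. 19, 2003.
\bibitem{fks1} C. Fiscko, S. Kar, and B. Sinopoli, ``Corrected: On confident policy evaluation for factored Markov decision processes with node dropouts,'' arXiv:2302.02297, 2023.
\bibitem{fks2} C. Fiscko, S. Kar, and B. Sinopoli, ``Model-free learning and optimal policy design in multi-agent MDPs under probabilistic agent dropout,'' arXiv:2304.12458, 2023.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.
\bibitem{dean} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, ``On the sample complexity of the linear quadratic regulator,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
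\bibitem{bento} J. Bento, M. Ibrahimi, and A. Montanari, ``Learning networks of stochastic differential equations,'' in \emph{NeurIPS}, 2010.
\bibitem{basu} S. Basu and G. Michailidis, ``Regularized estimation in sparse high-dimensional time series models,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{chen} Y. Chen, Z. Wang, and X. Shen, ``An unbiased symmetric matrix estimator for topology inference under partial observability,'' \emph{IEEE Signal Process. Lett.}, vol. 29, 2022.
\bibitem{kv} W. Kong and G. Valiant, ``Estimating learnability in the sublinear data regime,'' in \emph{NeurIPS}, 2018.
\bibitem{kvb} W. Kong, G. Valiant, and E. Brunskill, ``Sublinear optimal policy value estimation in contextual bandits,'' in \emph{AISTATS}, 2020.
\bibitem{robins} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, ``Higher order influence functions and minimax estimation of nonlinear functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008.
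\bibitem{vg} N. Verzelen and E. Gassiat, ``Adaptive estimation of high-dimensional signal-to-noise ratios,'' \emph{Bernoulli}, vol. 24, 2018.
\bibitem{zeng} Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, ``Causal inference with high-dimensional discrete covariates,'' arXiv:2405.00118, 2024.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol. 113, 1999.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.
\bibitem{cw} D. Ch\'etelat and M. T. Wells, ``The middle-scale asymptotics of Wishart matrices,'' \emph{Ann. Statist.}, vol. 47, 2019.
\bibitem{rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed. Wiley, 1990.
\end{thebibliography}

\end{document}
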